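# Optimality of cubic regularization with Lanczos steps on thick spectral sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For large nonconvex problems, the cubic regularization method is usually combined with a Lanczos process, which adapts to gaps and clusters in the Hessian spectrum. We determine what this adaptivity is worth for the whole minimization. Suppose the Hessian is $L$-Lipschitz, the initial optimality gap is at most $\Delta$, and a point with gradient norm at most $\epsilon$ is wanted. Put $\mu=\sqrt{L\epsilon}$, and let all Hessian eigenvalues lie in a closed set $S$ that is bounded above, contains $[-\mu,\mu]$, and is a union of intervals of length at least $\mu$. We prove that, when the dimension is unrestricted and $T=\Delta\sqrt L\,\epsilon^{-3/2}$ exceeds an absolute constant, the optimal number of gradients and Hessian-vector products is $\Theta(T/G(-\mu))$. Here $G$ is the Green's function of $S\cap[0,\infty)$, and the implied constants are absolute. The upper bound is attained, in exact arithmetic, by cubic regularization with the basic Lanczos method and two simple stopping tests. This method does not know $S$. The lower bound holds for randomized algorithms that know $S$, even if they query in parallel. The case of one interval is the recently established $\Theta(\epsilon^{-7/4})$ complexity.

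**Key words.** Nonconvex optimization, Cubic regularization, Lanczos process, Oracle complexity, Green's function, Chebyshev polynomials

**AMS subject classifications.** 90C26, 90C60, 65K05, 65F10, 41A10

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable and

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad\forall x,y\in\mathbb R^n,\qquad f(0)-\inf f\le\Delta.\tag{1.2}$$

We seek an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. At an iterate $x$, with $g=\nabla f(x)$ and $H=\nabla^2f(x)$, the cubic regularization method [20, 6, 7] obtains its step from the model

$$m(h)=g^{\rm T}h+\frac12h^{\rm T}Hh+\frac\sigma3\|h\|^3.\tag{1.3}$$

Two quantities govern the method:

$$T=\Delta\sqrt L\,\epsilon^{-3/2},\qquad \mu=\sqrt{L\epsilon}.\tag{1.4}$$

It needs $O(T+1)$ iterations, which is optimal [4]. The number $\mu$ bounds the movement of a Hessian eigenvalue during a step of the typical length $\sqrt{\epsilon/L}$.

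When $n$ is large, (1.3) is minimized over Krylov subspaces by the Lanczos method [13, 6], and the cost is measured in Hessian-vector products. Convergence rates for one subproblem were proved by Carmon and Duchi [2]. Jia, Liang, Shen and Zhang [14] sharpened the linear rate by reducing it to best polynomial approximation on an interval containing the spectrum. They also proposed a nested restarting scheme for ill-conditioned subproblems, and observed that the inner accuracy can strongly affect the outer iteration. This raises a question about the minimization as a whole. Given the location of the Hessian eigenvalues, how many products does (1.1) require, and is anything lost by starting a new Lanczos process at every iterate?

The answer is known when the only spectral information is a bound on $\|\nabla^2f\|$. In that case $O(\epsilon^{-7/4})$ queries suffice up to logarithmic factors [1, 3, 22], and Li and Lin [16] removed the logarithm by restarting an accelerated gradient method. The lower bound $\Omega(\epsilon^{-12/7})$ of [5] was recently raised to $\Omega(\epsilon^{-7/4})$ by Zhou [24] for deterministic first-order methods, and by Zhang *et al.* [23] for randomized ones. A norm bound, however, does not see gaps and clusters, which are a main reason for using Krylov methods.

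For a single matrix, the role of the spectral set is well understood through potential theory [11] and through lower bounds based on polynomial approximation [19, 8, 10]. Beyond quadratics, gaps have been exploited near a minimizer [12] and for sums of strongly convex functions acting on orthogonal subspaces [15]. Upper bounds for nonconvex functions with decaying Hessian eigenvalues are given in [18]. We know of no matching bounds for (1.1) on spectral sets with gaps.

Our aim is to give such bounds for every set that is not finer than the scale $\mu$. Let $S$ be closed and bounded above, contain $[-\mu,\mu]$, and be a union of intervals of length at least $\mu$. We call such a set *$\mu$-thick*. We show that, in unrestricted dimension and for $T$ larger than an absolute constant, the complexity of (1.1) for functions with Hessian spectra in $S$ is

$$\Theta\!\left(\frac{\Delta\sqrt L\,\epsilon^{-3/2}}{G_{S\cap[0,\infty)}\big(-\sqrt{L\epsilon}\big)}\right),\tag{1.5}$$

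where $G_E$ is the Green's function of the complement of $E$ with pole at infinity. The constants do not depend on the number or position of the intervals. One version of cubic regularization with Lanczos steps attains (1.5) for all these sets simultaneously.

There are two main difficulties. First, the Green's function describes polynomials of asymptotically large degree, whereas the algorithm needs the first degree at which a constant reduction occurs. We prove a bound on the discrepancy that is uniform over thick sets. Second, a hard function must be nonlinear, and the nonlinear terms tend to push eigenvalues into the gaps of $S$. We follow Zhou's idea [24] of inserting a quadratic block into each link of a chain. In place of his path Laplacian, we use a matrix built from an extrapolation formula whose nodes and weights keep all eigenvalues of the nonlinear function inside $S$.

Section 2 proves the two facts about thick sets that we need. Section 3 presents the Lanczos method and bounds its cost, and section 4 proves the lower bound. Section 5 combines the bounds and evaluates them on three families of sets. Section 6 concludes.

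**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces, and ${\rm eig}(H)$ is the spectrum of $H$. We write $\mathcal K_\ell(H,g)={\rm span}\{g,Hg,\dots,H^{\ell-1}g\}$, with $\mathcal K_0=\{0\}$. The space of real polynomials of degree at most $k$ is $\mathbb P_k$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

## 2 Thick sets and Green's functions

We first recall some standard facts [21]. Let $F\subset\mathbb R$ be a finite union of nondegenerate compact intervals, with equilibrium measure $\rho_F$ and capacity ${\rm cap}(F)$. Its Green's function

$$G_F(z)=\int\log|z-t|\,d\rho_F(t)-\log{\rm cap}(F)\tag{2.1}$$

is continuous and subharmonic on $\mathbb C$. It vanishes on $F$ and is positive and harmonic elsewhere. The Bernstein–Walsh inequality states that

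$$|p(z)|\le e^{kG_F(z)}\max_F|p|,\qquad p\in\mathbb P_k.\tag{2.2}$$

For two such sets $F\subset E$, the maximum principle gives

$$G_E\le G_F\le G_E+\max_EG_F.\tag{2.3}$$

If $F\subset[0,\infty)$, then $s\mapsto G_F(-s)$ is nonnegative, increasing and concave on $[0,\infty)$ by (2.1). Hence

$$G_F(z)\le G_F(-|z|)\le\max(1,|z|)\,G_F(-1).\tag{2.4}$$

**Definition 2.1.** A closed set $S\subset\mathbb R$ is *$\mu$-thick* if it is bounded above, contains $[-\mu,\mu]$, and is a union of intervals of length at least $\mu$. For such a set we put

$$S_+=S\cap[0,\infty),\qquad\gamma=\gamma(S,\mu)=G_{S_+}(-\mu).$$

For example, $\Sigma+[-\mu,\mu]$ is $\mu$-thick for every compact set $\Sigma\subset\mathbb R$ containing $0$. Since $S_+\supset[0,\mu]$, we always have $\gamma\le\log(3+2\sqrt2)<2$.

Replacing $f(x)$ by $\sqrt L\,\epsilon^{-3/2}f(\sqrt{\epsilon/L}\,x)$ and $S$ by $S/\mu$ changes neither $T$ nor $\gamma$. In all lemmas and proofs of sections 2–4 we therefore assume

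$$L=\epsilon=\mu=1,\qquad\Delta=T.\tag{2.5}$$

We then write

$$E=S_+=\bigcup_{j=1}^r[\alpha_j,\beta_j],\qquad0=\alpha_1<\beta_1<\alpha_2<\dots<\beta_r,\qquad\beta_j-\alpha_j\ge1.$$

### 2.1 Polynomials that attain the Green's function

Let $u$ be the Green's function of the complement of $E$ with pole at $-1$. By the symmetry of Green's functions, $u(\infty)=\gamma$.

The map $z\mapsto1/(z+1)$ sends $E$ to a set $E^*\supset[\frac12,1]$, and $u(z)=G_{E^*}(1/(z+1))$. Let $\omega$ be the probability measure on $E$ that corresponds to $\rho_{E^*}$. Then (2.1) gives

$$u(z)=\int\log\frac{|z-t|}{|z+1|}\,d\omega(t)-\int\log(1+t)\,d\omega(t)-\log{\rm cap}(E^*).$$

Letting $z\to\infty$ and using ${\rm cap}(E^*)\ge\frac18$, we obtain

$$u(z)=\gamma+\int\log\frac{|z-t|}{|z+1|}\,d\omega(t),\qquad\int\log(1+t)\,d\omega(t)\le\log8.\tag{2.6}$$

**Lemma 2.1.** *For any points $x_j\in(\beta_j,\alpha_{j+1})$, $1\le j<r$, we have $\sum_ju(x_j)\le2+\log8$.*

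*Proof.* For $t\in E$ let $\varphi_t(x)=\log(|x-t|/(x+1))$. This function decreases on $(-1,t)$, and it is increasing and negative on $(t,\infty)$.

Fix $s\in[0,1]$ and put $c_j=\beta_j-s$. By thickness, $c_j\in[\alpha_j,\beta_j]$. So $u(c_j)=0$, and (2.6) gives

$$\sum_{j<r}u(x_j)=\int\sum_{j<r}\big[\varphi_t(x_j)-\varphi_t(c_j)\big]\,d\omega(t).$$

Let $t\in[\alpha_i,\beta_i]$. The terms with $j<i$ are nonpositive, because $c_j<x_j<t$. If $i<r$, then $t<x_i<c_{i+1}<x_{i+1}<\cdots$, so the terms with $j\ge i$ sum to at most

$$-\varphi_t(c_i)=\log\frac{c_i+1}{|c_i-t|}\le\log(1+t)+\log\Big(1+\frac1{|c_i-t|}\Big).$$

The right-hand side is nonnegative, so it bounds the integrand for $i=r$ as well. The average of its last term over $s\in[0,1]$ is at most $2\int_0^{1/2}\log(1+1/s)\,ds<2$. Averaging over $s$ and applying (2.6) proves the claim. □

Lemma 2.1 is a uniform bound on a Parreau–Widom sum. That such sums control extremal polynomials is known from the work of Christiansen, Simon and Zinchenko [9]. We include a short version of their argument.

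**Theorem 2.1.** *Let $S$ be $1$-thick. For every $k\ge1$ there is a real polynomial $p$ of degree $k$, with all its zeros in $(0,\infty)$, such that*

$$\max_{S_+}|p|\le1\qquad\text{and}\qquad p(-1)\ge e^{k\gamma-5}.$$

*Proof.* Take the Chebyshev polynomial of degree $k$ for $E=S_+$, that is, the monic polynomial of least maximum norm on $E$. By the alternation theorem, a multiple $p$ of it satisfies $\max_E|p|=1$ and takes the values $1,-1,1,\dots$ at $k+1$ increasing points of $E$.

For $y\in(-1,1)$, the polynomial $p-y$ has exactly one zero between any two consecutive alternation points, and no other zeros. In particular, the zeros of $p$ are positive and $p(-1)>1$. Moreover, each bounded gap of $E$ contains at most one zero of $p-y$, and the remaining zeros lie in $E$, where $u=0$.

Summing the first identity of (2.6) over the zeros of $p-y$, and using Lemma 2.1, gives

$$k\gamma+\int\log|p(t)-y|\,d\omega(t)-\log(p(-1)-y)\le2+\log8.$$

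Now average over $y$ with respect to the arcsine distribution on $(-1,1)$. For $t\in E$, the average of $\log|p(t)-y|$ is $-\log2$. By Jensen's inequality, the average of $\log(p(-1)-y)$ is at most $\log p(-1)$. Thus $\log p(-1)\ge k\gamma-2-\log16\ge k\gamma-5$. □

### 2.2 Moving the endpoints inward

The lower bound needs a margin between certain eigenvalues and the gaps of $S$. A margin that decays quadratically changes $\gamma$ by at most a factor of two.

**Lemma 2.2.** *Let $d(t)=\frac1{100}(1+t)^{-2}$ and $F=\bigcup_j[\alpha_j+d(\alpha_j),\,\beta_j-d(\beta_j)]$. Then*

$$G_F(0)\le G_F(-1)\le2\gamma,\qquad{\rm dist}(\theta,\mathbb R\setminus E)\ge\tfrac14d(\theta)\quad\forall\theta\in F.$$

*Proof.* Put $\gamma_F=G_F(-1)$ and let $x\in E\setminus F$. For some endpoint $t$ of $E$, the point $x$ is within $d(t)$ both of $t$ and of an interval $I\subset F$ of length $\frac12$. Hence

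$$G_I(x)\le{\rm arcosh}(1+4d(t))\le\sqrt{8d(t)}<1.$$

So $x$ lies in the ellipse $\{G_I\le1\}$, whose diameter is $\frac12\cosh1<0.8$. By (2.4), $G_F\le(1+t)\gamma_F$ on this ellipse.

It follows that $G_F\le(1+t)\gamma_FG_I$ on the boundary of the ellipse and on $I$. By the maximum principle, the same inequality holds between them. Therefore

$$G_F(x)\le(1+t)\sqrt{8d(t)}\,\gamma_F\le\gamma_F/2.$$

Now (2.3) gives $\gamma_F\le\gamma+\gamma_F/2$, and (2.4) gives $G_F(0)\le\gamma_F$.

For the last claim, let $\theta\in F\cap[\alpha_j,\beta_j]$. Then $\theta-\alpha_j\ge d(\alpha_j)\ge d(\theta)$. Also, either $\beta_j-\theta\ge1$, or $1+\beta_j\le2(1+\theta)$, in which case $\beta_j-\theta\ge d(\beta_j)\ge d(\theta)/4$. □

## 3 A Lanczos method

Algorithm 1 takes the steps of the basic Lanczos method [6, 14], but it stops the Lanczos process differently. A step is accepted as soon as the model has decreased by a fixed amount. A minimum residual problem on the same subspace detects when a stationary point is within reach.

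The use of an alternative between descent and apparent convexity goes back to [3]. It appears with conjugate gradients in [22] and with MINRES in [17].

**Algorithm 1** Cubic regularization with Lanczos steps

Given $L$ and $\epsilon$, set $\sigma=L$, $\mu=\sqrt{L\epsilon}$ and $x=0$.

1. Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. If $\|g\|\le\epsilon$, return $x$. Otherwise set $\ell=1$.
2. Perform the $\ell$th Lanczos step, and find a minimizer $h_\ell$ of $m$ on $\mathcal K_\ell(H,g)$.
3. If $m(h_\ell)\le-\epsilon^{3/2}/(384\sqrt L)$, replace $x$ by $x+h_\ell$ and go to line 1.
4. Find a minimizer $s_\ell$ of $\|(H+\mu I)s+g\|$ on $\mathcal K_\ell(H,g)$. If the minimum is at most $\epsilon/4$, return $x+s_\ell$.
5. Increase $\ell$ by one and go to line 2.

Each Lanczos step uses one product with $H$. The two small problems involve only $\|g\|$ and the Lanczos coefficients.

**Lemma 3.1.** *Assume (2.5), put $A=H+I$, and suppose that $m>-\frac1{384}$ on $\mathcal K=\mathcal K_\ell(H,g)$.*

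*(i) If $s\in\mathcal K$ and $\|As+g\|\le\frac14$, then $\|\nabla f(x+s)\|<1$.*

*(ii) If ${\rm eig}(H)\subset S$ for a $1$-thick set $S$, and $\mathcal K\supset\mathcal K_k(H,g)$ with $k=\lceil6/\gamma\rceil$, then such an $s$ exists.*

*Proof.* We first show that

$$v^{\rm T}Av\ge\tfrac34\|v\|^2,\qquad(g^{\rm T}v)^2\le\tfrac1{192}\,v^{\rm T}Av\qquad\forall v\in\mathcal K.\tag{3.1}$$

Let $h\in\mathcal K$ have norm $\frac14$, with its sign chosen so that $g^{\rm T}h\le0$. Then $-\frac1{384}<\frac12h^{\rm T}Hh+\frac1{192}$. So $h^{\rm T}Hh>-\frac14\|h\|^2$, which gives the first inequality.

Next consider

$$q(h)=g^{\rm T}h+\tfrac12h^{\rm T}Ah=m(h)+\tfrac12\|h\|^2-\tfrac13\|h\|^3,\qquad h\in\mathcal K.$$

This function is convex and $q(0)=0$. It exceeds $-\frac1{384}$ for $\|h\|\le\frac14$, and it is positive for $\|h\|=\frac14$. Hence $q>-\frac1{384}$ on all of $\mathcal K$. Minimizing $q$ along $v$ gives the second inequality.

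For (i), we have $s^{\rm T}As\le\frac14\|s\|+|g^{\rm T}s|$. By (3.1), this implies $(s^{\rm T}As)^{1/2}\le5/(8\sqrt3)$, and so $\|s\|\le\frac5{12}$. Therefore

$$\|\nabla f(x+s)\|\le\|As+g\|+\|s\|+\tfrac12\|s\|^2\le\tfrac14+\tfrac5{12}+\tfrac{25}{288}<1.$$

For (ii), take $p$ from Theorem 2.1, so that $p(-1)>2$. Define

$$\bar p(\theta)=\frac{p(\theta)}{p(-1)},\qquad w(\theta)=\frac{1-\bar p(\theta)}{\theta+1}\in\mathbb P_{k-1}.$$

On $S_+$ we have $|\bar p|\le\frac12$. On $(-\infty,0]$ the polynomial $\bar p$ is positive, decreasing and convex, because its zeros are positive. Consequently $w\ge0$ and $1-\bar p\le\frac32$ on all of $S$, and

$$w(-1)=-\bar p\,'(-1)\ge\bar p(-1)-\bar p(0)\ge\tfrac12.$$

Let $v=w(H)g\in\mathcal K$. Since $(\theta+1)w^2=(1-\bar p)w\le\frac32w$ on ${\rm eig}(H)$, (3.1) gives

$$v^{\rm T}Av\le\tfrac32\,g^{\rm T}v\le\tfrac32\big(v^{\rm T}Av/192\big)^{1/2}.$$

Thus $v^{\rm T}Av\le\frac3{256}$ and $\|v\|\le\frac18$.

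The polynomial $w/w(-1)-1$ is divisible by $\theta+1$. Hence $v/w(-1)=g+As$ for some $s\in\mathcal K$, and this vector has norm at most $\frac14$. □

**Theorem 3.1.** *Let $f$ satisfy (1.2). In exact arithmetic, Algorithm 1 returns an $\epsilon$-stationary point after at most $384T+1$ executions of line 1. At an iterate $x$ it uses at most $\lceil6/\gamma(S,\mu)\rceil$ Hessian-vector products, where $S$ is any $\mu$-thick set containing ${\rm eig}(\nabla^2f(x))$.*

*Proof.* By Lemma 3.1(ii), one of the two tests succeeds no later than $\ell=\lceil6/\gamma\rceil$. This includes the case of an earlier breakdown, since the Krylov subspace is then invariant and contains all later ones. By Lemma 3.1(i), a point returned in line 4 is $\epsilon$-stationary.

By (1.2), $f(x+h)\le f(x)+m(h)$. So every step accepted in line 3 lowers $f$ by at least $\Delta/(384T)$, and there are at most $384T$ such steps. □

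**Remark 3.1.** Unlike [14, Theorem 4.1], this bound does not involve the condition number at the solution of the subproblem, and it does not exclude the hard case. The set $S$ may change from one iterate to the next. If the Lanczos vectors are regenerated in a second pass, as in [13], the method stores a fixed number of vectors and uses at most twice as many products.

**Remark 3.2.** The constant $L$ need not be known. Start from an estimate $\hat L=L_0\le L$, and run Algorithm 1 with the parameters $\hat L$ and $\epsilon/2$. If a step does not lower $f$ by the amount in line 3, or a returned point is not $\epsilon$-stationary, reject it and double $\hat L$. Then $\hat L\le2L$ throughout, so the current scale is $s\mu$ with $s=(\hat L/2L)^{1/2}\le1$.

Suppose all Hessian spectra lie in one $\mu$-thick set $S$. Harnack's inequality for $G_{S_+}(-z^2)$ in the right half-plane gives $\gamma(S,s\mu)\ge\sqrt s\,\gamma$. Each value of $\hat L$ therefore costs at most $C(sT+1)/(\sqrt s\,\gamma)$ products, and the total is at most $C\big(T+(L/L_0)^{1/4}\big)/\gamma$.

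## 4 A lower bound

Let $\mathcal F(S,L,\Delta)$ be the class of functions, in any dimension, that satisfy (1.2) and

$${\rm eig}(\nabla^2f(x))\subset S\qquad\text{for all }x.$$

A *query* is a pair $(x,v)$, and its answer is $\big(f(x),\nabla f(x),\nabla^2f(x)v\big)$. An algorithm knows $n,S,L,\Delta$ and $\epsilon$. It proceeds in *rounds* of $J$ simultaneous queries. Its queries and its output are arbitrary measurable functions of the earlier answers and of a random seed. Sequential algorithms have $J=1$.

Throughout this section, $S$ is $1$-thick and $k=\lceil1/\gamma\rceil$.

### 4.1 A quadratic block

We construct a matrix $\Lambda$ and vectors $a,b$ such that $\Lambda^{-1}a$ has a large component along $b$, while the first Krylov subspaces generated by $a$ are orthogonal to $b$. The last inequality in (4.2) will keep eigenvalues out of the gaps.

**Lemma 4.1.** *There is an absolute constant $B\ge1$ with the following property. There exist $\Lambda={\rm diag}(\theta_1,\dots,\theta_N)$, with all $\theta_i\ge\frac1{400}$ in the interior of $S$, and $a,b\in\mathbb R^N$ with $|a_i|=|b_i|$, such that*

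$$b^{\rm T}\Lambda^{-1}a=1,\qquad b^{\rm T}\Lambda^ja=0\quad(0\le j\le k),\tag{4.1}$$

$$\|a\|\le B,\qquad\|\Lambda^{-1}a\|\le B,\qquad\sum_i\frac{a_i^2}{|\theta_i-t|}\le B^2\quad\forall t\in\mathbb R\setminus S.\tag{4.2}$$

*Proof.* Let $F\subset[\frac1{100},\infty)$ be the set in Lemma 2.2. Since $k\gamma<3$, (2.2) gives $|q(0)|\le e^6\max_F|q|$ for $q\in\mathbb P_k$. The unit ball dual to the norm $\max_F|q|$ on $\mathbb P_k$ is the convex hull of the signed point evaluations. So there are finitely many nodes $\theta_i\in F$ and real numbers $c_i$ with

$$q(0)=\sum_ic_iq(\theta_i)\quad\forall q\in\mathbb P_k,\qquad\sum_i|c_i|\le e^6.$$

To make the weights decay, we add the three nodes $\frac1{400},\frac2{400},\frac3{400}$. Let $\pi$ be the monic cubic with these zeros. Write $p\in\mathbb P_{k+3}$ as $p=\pi q+p_0$, where $p_0\in\mathbb P_2$ interpolates $p$ at the new nodes. Then

$$p(0)=p_0(0)+\pi(0)\sum_ic_i\,\frac{p(\theta_i)-p_0(\theta_i)}{\pi(\theta_i)}.$$

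On $F$ we have $\pi(\theta)\ge c(1+\theta)^3$, and the Lagrange basis polynomials of the new nodes are bounded by $C(1+\theta)^2$. Numbering all nodes as $\theta_1,\dots,\theta_N$, we obtain weights $w_i$ with

$$p(0)=\sum_{i=1}^Nw_ip(\theta_i)\quad\forall p\in\mathbb P_{k+3},\qquad\sum_{i=1}^N|w_i|(1+\theta_i)^3\le C.\tag{4.3}$$

Put $a_i=\sqrt{|w_i|\theta_i}$ and $b_i={\rm sign}(w_i)\,a_i$. Applying (4.3) to $p=1$ and to $p=\theta^{j+1}$ gives (4.1).

By Lemma 2.2 and the inclusion $[-1,1]\subset S$, every node satisfies ${\rm dist}(\theta_i,\mathbb R\setminus S)\ge\frac1{400}(1+\theta_i)^{-2}$. Together with $\theta_i\ge\frac1{400}$ and (4.3), this gives (4.2). □

### 4.2 The hard function

Fix three smooth monotone functions on $\mathbb R$:

- $\psi$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$;
- $\phi$, with $0\le\phi\le4$ and $0\le\phi'\le1$, such that $\phi'=1$ on $[-1,1]$ and $\phi'=0$ outside $[-2,2]$;
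- $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$.

Let $D\ge\nu\ge1$ be integers and $n=D(N+1)$. A vector $x\in\mathbb R^n$ consists of $D$ blocks $(y_j,z_j)\in\mathbb R\times\mathbb R^N$. With parameters $0<\delta<1\le R$ and the convention $y_0=1$, define

$$H_0=I_D\otimes{\rm diag}(\delta^4,\Lambda),$$

$$\Phi(x)=-\sum_{j=1}^\nu\Big[\delta\,\psi(y_{j-1})\,\phi(a^{\rm T}z_j)+2\delta^4\,\psi(b^{\rm T}z_j/\delta)\,\phi(y_j)\Big],$$

$$f(x)=\tfrac12x^{\rm T}H_0x+\chi(\|x\|^2/R^2)\,\Phi(x).\tag{4.4}$$

Once $y_{j-1}$ is large, it exerts a force along $a$ on $z_j$. The response of $z_j$ along $b$ then exerts a force on $y_j$. The blocks with $j>\nu$ serve to hide the first $\nu$ blocks from random probing.

**Lemma 4.2.** *There is an absolute constant $\delta>0$, and a number $R$ independent of $D$, such that:*

*(i) $\nabla^2f$ is $1$-Lipschitz and $f(0)-\inf f\le\nu$;*

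*(ii) ${\rm eig}(\nabla^2f(x))\subset S$ for all $x$;*

*(iii) if $\|\nabla f(x)\|<\delta^4$, then $\|x\|<R$ and $y_\nu>\frac12$.*

*Proof.* We take $\delta$ small in terms of $B$ and the three fixed functions, with $\delta^4\le\frac1{400}$, and then take $R$ large.

Let $W$ map $x$ to the $3\nu$ numbers $y_j$, $a^{\rm T}z_j$, $b^{\rm T}z_j$ with $j\le\nu$. Then $\|W\|\le\sqrt2B$. In these variables, each of the $2\nu$ terms of $\Phi$ involves at most two variables, and its partial derivatives of order at most three are bounded by $C\delta$. Each variable occurs in at most two terms. So the second and third derivatives of $\Phi$ in these variables have norm at most $C\delta$.

Terms in which the cutoff is differentiated have norm at most $C\nu/R$. Thus

$$\nabla^2f(x)=H_0+W^{\rm T}XW+X',\qquad\|X\|\le C\delta,\quad\|X'\|\le C\nu/R,\tag{4.5}$$

and $\|\nabla^3f\|\le C\delta+C\nu/R$. Also $f(0)\le0$ and $f\ge-12\delta\nu$. This proves (i).

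For (ii), let $t\in\mathbb R\setminus S$ and $Z=(H_0-tI)^{-1}$. The eigenvalues of $H_0$ lie in the interior of $S$, so $\|Z\|$ is bounded independently of $t$ and $D$.

The matrix $WZW^{\rm T}$ is block diagonal. Its scalar blocks equal $(\delta^4-t)^{-1}$, where $|t|>1$. The entries of its $2\times2$ blocks are at most $B^2$ in modulus, by (4.2). Hence $\|WZW^{\rm T}\|\le2B^2$, and $\|XWZW^{\rm T}\|\le\frac12$ for small $\delta$. The Woodbury formula

$$(H_0+W^{\rm T}XW-tI)^{-1}=Z-ZW^{\rm T}(I+XWZW^{\rm T})^{-1}XWZ$$

shows that this inverse exists and is bounded independently of $x$, $t$ and $D$. For large $R$, adding $X'$ preserves invertibility. Thus $t\notin{\rm eig}(\nabla^2f(x))$.

For (iii), note that $\|x\|\ge R$ implies $\|\nabla f(x)\|\ge\delta^4R-C\nu\ge\delta^4$ when $R$ is large. So $\|x\|<R$, and the cutoff equals one near $x$. We show by induction that $y_j>\frac12$ for $0\le j\le\nu$.

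Suppose that $y_{j-1}>\frac12$. The gradient with respect to $z_j$ gives

$$\Lambda z_j=\delta\,\phi'(a^{\rm T}z_j)\,a+\beta b+e,\qquad0\le\beta\le C\delta^3,\quad\|e\|<\delta^4.$$

By (4.2), $|a^{\rm T}z_j|\le CB^2\delta\le1$, so $\phi'(a^{\rm T}z_j)=1$. Since $\Lambda\succ0$, (4.1) now yields

$$b^{\rm T}z_j=\delta+\beta\,b^{\rm T}\Lambda^{-1}b+b^{\rm T}\Lambda^{-1}e\ge\delta-B\delta^4\ge\delta/2.$$

Thus $\psi(b^{\rm T}z_j/\delta)=1$. Because $\psi'\ge0$ and $\phi\ge0$,

$$\frac{\partial f}{\partial y_j}\le\delta^4\big(y_j-2\phi'(y_j)\big).$$

The right-hand side is at most $-\delta^4$ whenever $y_j\le\frac12$. Hence $y_j>\frac12$. □

The use of monotone gates to prevent cancellation in the gradient follows [4].

### 4.3 Random rotations

After a random rotation, an arbitrary algorithm behaves like one that forms linear combinations of earlier answers and Gaussian vectors. Reductions of this kind appear in [4] for chain functions and in [8] for matrix-vector queries. We need the following form.

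**Lemma 4.3.** *Let $f\in C^2(\mathbb R^n)$ and $n>4JQ$. Run a deterministic algorithm for $Q$ rounds on $x\mapsto f(Ox)$, where $O$ is a Haar distributed orthogonal matrix. For a query $(x,v)$ put $\hat x=Ox$ and $\hat v=Ov$. Let $\mathcal V_\tau$ be the span of*

$$\hat x,\quad\hat v,\quad\nabla f(\hat x),\quad\nabla^2f(\hat x)\hat v$$

*over all queries of the first $\tau$ rounds. On an extension of the probability space there are independent standard Gaussian vectors $\xi_1,\dots,\xi_{2JQ}$ such that, almost surely, every query of round $\tau$ satisfies*

$$\hat x,\hat v\in\mathcal V_{\tau-1}+{\rm span}\{\xi_1,\dots,\xi_{2JQ}\}.$$

*Proof.* A round can be carried out by applying $O$ to the $2J$ query vectors, one at a time, and then applying $O^{\rm T}$ to the $2J$ vectors $\nabla f(\hat x)$ and $\nabla^2f(\hat x)\hat v$. In each evaluation, the argument is determined by the earlier evaluations.

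At any moment, the evaluations determine $O$ on a subspace $\mathcal Y$, with image $\hat{\mathcal Y}$. Conditionally on them, the restriction of $O$ to $\mathcal Y^\perp$ is a uniformly distributed isometry onto $\hat{\mathcal Y}^\perp$. This follows by induction: a uniform isometry, conditioned on the image or preimage of one vector, is uniform between the orthogonal complements.

For the next query vector $x$ we therefore have $Ox\in\hat{\mathcal Y}+{\rm span}\{\zeta\}$, where $\zeta$ is conditionally uniform on the unit sphere of $\hat{\mathcal Y}^\perp$. If $x\in\mathcal Y$, we draw such a $\zeta$ with fresh randomness.

Again with fresh randomness, draw a standard Gaussian vector $\xi'$ in $\hat{\mathcal Y}$, and a chi-distributed number $\varrho$ with $\dim\hat{\mathcal Y}^\perp$ degrees of freedom. Then $\xi=\xi'+\varrho\zeta$ is standard Gaussian conditionally on all earlier evaluations and draws. So the successive vectors $\xi$ are independent, and $Ox\in\hat{\mathcal Y}+{\rm span}\{\xi\}$.

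At the start of round $\tau$ we have $\hat{\mathcal Y}=\mathcal V_{\tau-1}$. The claim follows by induction over the query vectors of that round. □

We can now prove the lower bound, which we state without the normalization (2.5).

**Theorem 4.1.** *There are absolute constants $c,T_0>0$ with the following property. Let $S$ be $\sqrt{L\epsilon}$-thick, let $T\ge T_0$, and let $J\ge1$. Then there is a dimension $n$ such that, for every randomized algorithm using at most $cT/\gamma$ rounds of $J$ queries, there is a function in $\mathcal F(S,L,\Delta)$ on $\mathbb R^n$ for which the output is $\epsilon$-stationary with probability at most $\frac14$.*

*Proof.* Take $f$ from (4.4) and put $Q=\nu(k+1)$. Consider first a deterministic algorithm that runs for $Q$ rounds on $f(O\,\cdot)$, and take the Gaussian vectors of Lemma 4.3.

*The random directions.* Let $\Pi_0,\dots,\Pi_N$ be the coordinate projectors, where $\Pi_i$ keeps the $i$th coordinate of every block. Put

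$$\Xi={\rm span}\{\Pi_i\xi_l:\ 0\le i\le N,\ 1\le l\le2JQ\}.$$

This subspace contains every $\xi_l$ and is invariant under $H_0$. For $D>4JQ$, it is the orthogonal sum of $N+1$ uniformly random subspaces of dimension $2JQ$, each in a copy of $\mathbb R^D$. Let $P$ be the projector onto the first $\nu$ blocks, and $P_\Xi$ the projector onto $\Xi$. Then

$$\mathbb E\,\|PP_\Xi\|_{\rm F}^2=2JQ\,\nu(N+1)/D.$$

Set $\eta=\delta/(20BR)$. By Markov's inequality we can choose $D$ so that $\|PP_\Xi\|\le\eta$ with probability at least $\frac34$. Assume from now on that this event occurs.

*The directions that can be discovered.* For $\tau=(j-1)(k+1)+i$, with $1\le j\le\nu$ and $0\le i\le k$, define

$$\mathcal U_\tau=\{x:\ y_j=0,\ z_j\in\mathcal K_i(\Lambda,a),\ \text{and all blocks after the $j$th vanish}\}.$$

Let $\mathcal U_Q$ be the range of $P$. Then $\mathcal U_0=\{0\}$ and $\mathcal U_\tau+H_0\,\mathcal U_\tau\subset\mathcal U_{\tau+1}$.

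Fix $\tau<Q$, with block index $j$. Let $x=x'+\xi$, where $x'\in\mathcal U_\tau$, $\xi\in\Xi$ and $\|x\|\le2R$. Since $(I-P)x=(I-P)\xi$, we have $\|\xi\|\le4R$, and so $\|P\xi\|\le\delta/(5B)$. By (4.1), the coordinates of $x$ satisfy

$$|y_l|<\tfrac14,\qquad|b^{\rm T}z_l|<\tfrac\delta4\qquad(j\le l\le\nu).\tag{4.6}$$

Near $x$, the function $\Phi$ therefore depends only on the first $j-1$ blocks and on $a^{\rm T}z_j$. Hence $\nabla\Phi(x)$ and the range of $\nabla^2\Phi(x)$ lie in $\mathcal U_{\tau+1}$. Differentiating the cutoff adds only multiples of $x$, $v$ and $\nabla\Phi(x)$ to $\nabla f(x)$ and $\nabla^2f(x)v$. If instead $\|x\|>2R$, then $f$ is the quadratic $\frac12x^{\rm T}H_0x$ near $x$. In both cases,

$$x,v\in\mathcal U_\tau+\Xi\quad\Longrightarrow\quad\nabla f(x),\ \nabla^2f(x)v\in\mathcal U_{\tau+1}+\Xi.$$

By Lemma 4.3 and induction, $\mathcal V_\tau\subset\mathcal U_\tau+\Xi$, and every rotated query point $\hat x$ of round $\tau\le Q$ lies in $\mathcal U_{\tau-1}+\Xi$. By (4.6), such a point has either $\|\hat x\|>2R$ or $y_\nu<\frac14$. Lemma 4.2(iii) then gives $\|\nabla f(\hat x)\|\ge\delta^4$.

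*Randomized algorithms.* Count the output as one more round, and note that $\nu k+1\le Q$. A deterministic algorithm with at most $\nu k$ rounds thus returns a point with gradient norm at least $\delta^4$, with probability at least $\frac34$ over $O$. For a randomized algorithm this holds for each seed. By Fubini's theorem, it holds for some fixed $O$ with probability at least $\frac34$ over the seed.

*Scaling.* Put $s=2\delta^{-4}$, $T_0=s^2$ and $\nu=\lfloor T/s^2\rfloor$. By Lemma 4.2, the function $\tilde f(x)=s^2f(Ox/s)$ belongs to $\mathcal F(S,1,T)$. Queries to $\tilde f$ and to $f(O\,\cdot)$ are equivalent, and $\|\nabla\tilde f(x)\|\le1$ implies $\|\nabla f(Ox/s)\|<\delta^4$. Since $\nu k\ge T/(2s^2\gamma)$, the theorem holds with $c=1/(2s^2)$. □

## 5 The complexity and three examples

Let $\mathcal Q(S,L,\Delta,\epsilon)$ be the least number of queries with which a sequential randomized algorithm finds an $\epsilon$-stationary point, with probability at least $\frac12$, for every function in $\mathcal F(S,L,\Delta)$.

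**Theorem 5.1.** *If $S$ is $\sqrt{L\epsilon}$-thick and $\Delta\sqrt L\,\epsilon^{-3/2}\ge T_0$, then*

$$\mathcal Q(S,L,\Delta,\epsilon)\asymp\frac{\Delta\sqrt L\,\epsilon^{-3/2}}{G_{S_+}(-\sqrt{L\epsilon})},$$

*with absolute constants. Algorithm 1, which is deterministic and does not use $S$ or $\Delta$, attains this order.*

*Proof.* The lower bound is Theorem 4.1 with $J=1$. By Theorem 3.1 and $\gamma<2$, Algorithm 1 makes at most $(384T+1)(1+\lceil6/\gamma\rceil)\le10(384T+1)/\gamma$ queries. □

In particular, the part of $S$ to the left of $-\mu$ does not affect the order of the complexity. In the examples we assume $T\ge T_0$.

### 5.1 One interval

Let $S=[-M,M]$ or $S=(-\infty,M]$, with $M\ge\mu$. Then $\gamma=2\,{\rm arsinh}\sqrt{\mu/M}$, so

$$\mathcal Q\asymp\Delta\,M^{1/2}L^{1/4}\epsilon^{-7/4}.$$

This recovers the lower bounds of [24, 23] for Lipschitz Hessians, here with Hessian-vector products and parallel queries allowed. Algorithm 1 matches the rate of [16], and it needs only an upper bound on the Hessian to do so.

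### 5.2 Two scales

Let $S=[-M_0,M_0]\cup[M_1,M_2]$, with $\mu\le M_0\le M_1/4$ and $M_2\ge2M_1$. Put $q(t)=|t(t-M_0)(t-M_1)(t-M_2)|^{-1/2}$. The classical formula for the Green's function of two intervals is

$$\gamma=\int_{-\mu}^0(t_*-t)\,q(t)\,dt,\qquad t_*=\frac{\int_{M_0}^{M_1}t\,q(t)\,dt}{\int_{M_0}^{M_1}q(t)\,dt}.$$

Split the last two integrals at $M_1/2$. The numerator is of order $M_1/\sqrt{M_1M_2}$, and the denominator is of order $\log(M_1/M_0)/\sqrt{M_1M_2}$. So $t_*\asymp M_1/\log(M_1/M_0)$. Since $t_*\ge M_0\ge\mu$, we get $\gamma\asymp t_*\sqrt{\mu/(M_0M_1M_2)}$, and

$$\mathcal Q\asymp\Delta\,M_0^{1/2}L^{1/4}\epsilon^{-7/4}\,\sqrt{\frac{M_2}{M_1}}\,\log\frac{M_1}{M_0}.$$

Such spectra arise for penalty functions $f_0(x)+\frac\rho2\|Ax-b\|^2$ with $\|\nabla^2f_0\|\le M_0$ and large $\rho$. For fixed $\Delta$, the bound for Algorithm 1 grows like $\log\rho$, whereas a bound based on the Hessian norm grows like $\sqrt\rho$. On the class $\mathcal F(S,L,\Delta)$, the logarithm cannot be removed.

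### 5.3 Gaps at all scales

For a fixed thick set $S$, (2.3) shows that $\gamma$ is of order $\sqrt\mu$ as $\epsilon\to0$, with constants depending on $S$. The exponent of $\epsilon$ then remains $7/4$. Other exponents appear when the spectra lie within $\mu$ of a set that has gaps at all scales.

Let $\kappa>4$ and $p(\theta)=\kappa\theta(1-\theta)$. Let $\Sigma\subset[0,1]$ be the Julia set of $p$, which is a Cantor set containing $0$. Its Green's function is continuous and satisfies $G_\Sigma\circ p=2G_\Sigma$ [21], and (2.3) applies to it. Put

$$S=\Sigma+[-\mu,\mu],\qquad\alpha=\log2/\log\kappa\in(0,\tfrac12).$$

In this example, constants may depend on $\kappa$.

Given $0<d_0<1$, define $d_{i+1}=\kappa d_i(1+d_i)$. Then $p(-d_i)=-d_{i+1}$, and $p$ maps the real $d_i$-neighborhood of $\Sigma$ into its $d_{i+1}$-neighborhood. The first index $i$ with $d_i\ge1$ satisfies $d_i\le2\kappa$ and $\kappa^id_0\asymp1$. Hence $G_\Sigma(-d_0)\asymp d_0^\alpha$, and $G_\Sigma\le Cd_0^\alpha$ on the real $d_0$-neighborhood of $\Sigma$.

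By (2.3), it follows that $\gamma\le C\mu^\alpha$. For a large constant $C_1$ and all small $\mu$, it also follows that

$$G_{S_+}(-C_1\mu)\ge G_\Sigma(-C_1\mu)-C\mu^\alpha\ge\mu^\alpha.$$

Concavity then gives $\gamma\ge\mu^\alpha/C_1$. Therefore, for small $\mu$,

$$\mathcal Q\asymp\Delta\,L^{(1-\alpha)/2}\,\epsilon^{-(3+\alpha)/2}.$$

As $\kappa$ varies, these $\epsilon$-dependent classes realize every exponent strictly between $3/2$ and $7/4$.

## 6 Conclusions

On every $\sqrt{L\epsilon}$-thick spectral set, the dimension-free complexity of finding an $\epsilon$-stationary point is a product of two factors, once $T\ge T_0$. One is the number of cubic regularization steps. The other is the reciprocal of a Green's function, which is the degree that a polynomial needs to gain a constant factor on the set. Cubic regularization with a new Lanczos process at every iterate attains this product without knowing the set. On these classes, keeping information across subproblems, adding momentum, or randomizing can improve the worst-case query count by at most an absolute factor.

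The result concerns first-order stationarity, exact arithmetic, and the stopping tests of Algorithm 1. The lower bound uses large dimension and high eigenvalue multiplicities, so it does not rule out gains when either is restricted. We have not determined the complexity for sets with components shorter than $\sqrt{L\epsilon}$.
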